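# Transfer Learning with Strongly Correlated Taxa: A Square-Root Law for Prediction in Sparse Compositional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing transfer learning guarantees for sparse log-contrast regression require covariance matrices with bounded eigenvalues, which excludes large clades of taxa that vary together. We determine how far this requirement can be relaxed. The target covariates keep bounded variances, but their largest eigenvalue may be of order $\Lambda$. Let $s$ be the sparsity, $p$ the dimension, $n_0$ the target sample size and $N$ the total sample size. We assume sub-Gaussian data, boundedly many well-conditioned sources, $s\le p^{1/2-\gamma}$, and that $s^2\log p/n_0$ and $s^2\log^2p/N$ are small. We find the minimax prediction rate, up to constants, for every $\Lambda$ and every subcomposition structure. The known rate survives for $\Lambda\le\log p$. Beyond that, a term of order $s\sqrt{\Lambda\log p}/N$ appears, even when all studies have the same coefficients. It eventually saturates at $(s\log p/\sqrt{n_0N})\wedge(s^2\log p/N)$. A new estimator attains the rate without knowing the covariance matrices, whereas the Oracle-Trans-sub-Coda-Lasso, with its prescribed penalties, can miss it by a factor $\sqrt{\Lambda\log p}$. In a logistic-normal example, valid subcomposition constraints improve the minimax rate by a polynomial factor.

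*Key words and phrases:* Compositional data, Covariate shift, Dantzig selector, Minimax lower bound, Transfer learning.

## 1. Introduction

Sequencing measures the abundances of microbial taxa only relative to one another. The log-contrast model of Aitchison and Bacon-Shone (1984) accounts for this by requiring the regression coefficients to sum to zero. Lin et al. (2014) developed a sparse version, and Shi et al. (2016) allowed one constraint for each taxonomic group.

When the cohort of interest is small, related cohorts can help. Hu, Luo, Ma and Zhou (in press), henceforth HLMZ, carried the two-step transfer methods of Bastani (2021), Li et al. (2022) and Tian and Feng (2023) over to this model. Suppose that the target coefficient is $s$-sparse and that each source coefficient is within $\ell_1$-distance $h$ of it. Apart from a covariate shift factor multiplying $h$, HLMZ bound both the prediction error and the squared estimation error by
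$$
R_0=\frac{s\log p}{N}+\Big(\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2\Big). \tag{1.1}
$$
Without constraints this rate is minimax (Li et al., 2022; He et al., 2024). These results all assume that the covariance matrices have bounded eigenvalues.

For compositions, it is more natural to assume that each log-ratio has bounded variance, and this is much weaker. If a disease makes $m$ related taxa bloom or collapse together, all variances stay bounded, but the patient cohort has an eigenvalue of order $m$ that healthy source cohorts may lack. If the largest target eigenvalue is of order $\Lambda$, the usual argument multiplies the first term of (1.1) by $\Lambda$. We ask how much of this loss is real.

Under the sparsity and sample size conditions of Section 3, we prove three results.

First, the minimax prediction rate is $R_0+\psi(\Lambda)$, where
$$
\psi(\Lambda)=\frac{s^2}{N}\log\Big(1+\frac{\sqrt{\Lambda\log p}}{s}\Big)\ \wedge\ s\sqrt{\frac{\log p\,\log(1+\Lambda n_0/N)}{n_0N}}. \tag{1.2}
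$$
Since $\psi(\Lambda)\le s\sqrt{\Lambda\log p}/N$, eigenvalues up to $\log p$ cost nothing, and larger ones enter only through their square root.

Second, at $h=0$ the worst-case error of the HLMZ estimator is of exact order $(s\log p/N)(\Lambda\wedge s\wedge\sqrt{N/n_0})$. It is thus optimal for bounded $\Lambda$ and for unrestricted $\Lambda$, but can be improved polynomially in between.

Third, although (1.1) does not depend on the grouping of the taxa, the grouping can matter greatly. In an example with clade-level variation, it reduces the minimax error by a factor of order at least $s\wedge\sqrt{N/n_0}$.

The closest lower bounds concern a single linear functional of a sparse vector (Collier et al., 2017; Cai and Guo, 2017; Xie and Huang, 2026). This corresponds to a loss matrix of rank one and no target responses. We place the sparse mixture prior of that literature in many blocks with unknown locations. A similar effect of an unknown location occurs in change point testing (Liu et al., 2021). Our upper bound must handle every target covariance in the class. It builds on the transductive Dantzig selector of Alquier and Hebiri (2012) and on the debiasing of Javanmard and Montanari (2014). The new step is to sort the coordinates into layers by magnitude and denoise each layer separately.

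Minimax linear prediction under covariate shift has also been studied without sparsity (Lei et al., 2021). Gains from combining source and target responses are known in nonparametric and ridge regression (Xiang et al., 2026; Shabanzadeh et al., 2026). We are not aware of an earlier determination of (1.2), even without compositional constraints.

Section 2 describes the model and the estimators. Section 3 states the theorems, Section 4 gives the example, and Section 5 discusses limitations. The proofs follow as supplementary material.

We write $L=\log p$ and $\|v\|_A^2=v^\top Av$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. For a matrix, $\|A\|_{\max}$ is the largest absolute entry and $A^+$ is the Moore–Penrose inverse. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa,\gamma,K_0$ in Section 3 and on the penalty constants $C_w,C_\delta$, which are fixed and sufficiently large.

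## 2. Methodology

### 2.1 Model

The taxa form $G$ groups, each with at least two members. A covariate vector $z\in\mathbb R^p$ consists of the groupwise centered log-ratios, possibly followed by non-compositional covariates. Let $V\subset\mathbb R^p$ be the space of vectors that sum to zero within each group, and let $P$ be the orthogonal projection onto $V$. Then $z\in V$, $\|Pv\|_1\le2\|v\|_1$ and $\|Pv\|_\infty\le2\|v\|_\infty$.

We observe a target study $k=0$ and a known set $\mathcal A$ of informative sources:
$$
y^{(k)}=Z^{(k)}w^{(k)}+\varepsilon^{(k)},\qquad w^{(k)}\in V,\qquad Z^{(k)}\in\mathbb R^{n_k\times p}.
$$
Put $\beta^*=w^{(0)}$ and $N=n_0+\sum_{k\in\mathcal A}n_k$. As in HLMZ,
$$
\|\beta^*\|_0\le s,\qquad \max_{k\in\mathcal A}\|w^{(k)}-\beta^*\|_1\le h. \tag{2.1}
$$
Let $\Sigma^{(k)}$ be the covariance of a row of $Z^{(k)}$, and write $\Sigma=\Sigma^{(0)}$ and $\hat\Sigma=Z^{(0)\top}Z^{(0)}/n_0$. We treat two prediction losses: the in-sample loss $\|\hat\beta-\beta^*\|_{\hat\Sigma}^2$ used by HLMZ, and the out-of-sample loss $\|\hat\beta-\beta^*\|_\Sigma^2$.

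The *constrained Lasso* on a sample $(Z,y)$ of size $n$ minimizes $\|y-Zw\|_2^2/(2n)+\lambda\|w\|_1$ over $w\in V$. Set $\lambda_0=\sqrt{L/n_0}$ and $\lambda_\delta=C_\delta\lambda_0$. The *target correction* of $\tilde w\in V$ is $\tilde w+\hat\delta$, where
$$
\hat\delta\in\arg\min_{\delta\in V}\Big\{\frac1{2n_0}\|y^{(0)}-Z^{(0)}(\tilde w+\delta)\|_2^2+\lambda_\delta\|\delta\|_1\Big\}. \tag{2.2}
$$
The Oracle-Trans-sub-Coda-Lasso of HLMZ is the target correction of the constrained Lasso on the pooled data, with penalty $\lambda_w=C_w\sqrt{L/N}$.

### 2.2 Layered Trans-Dantzig algorithm

The shrinkage biases of the Lasso add up within a group of correlated taxa. Removing all shrinkage lets in the noise of the inactive taxa instead. We balance these effects separately at each magnitude: a layer of large estimates contains few inactive taxa, and a layer of small estimates has small signal.

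Take two disjoint subsamples $(Z_1,y_1)$ and $(Z_2,y_2)$ of the largest source, each of size $n=\lfloor\max_{k\in\mathcal A}n_k/2\rfloor$. Set
$$
\eta=n^{-1/2},\qquad D=\sqrt{\Lambda L},\qquad T=\sqrt{NL/n_0},
$$
so that
$$
N\psi(\Lambda)=s^2\log(1+D/s)\ \wedge\ sT\sqrt{\log(1+D^2/T^2)}. \tag{2.3}
$$
Let $M=s$ if the first entry attains this minimum, and $M=T$ otherwise. Define
$$
t_*^2=\log(1+D/M),\qquad \tau=\max\Big\{1,\ t_*,\ \sqrt{L/s},\ \frac h{s\eta}\Big\},\qquad t_l=2^l\tau,
$$
$$
\mu_0=C_3\eta D,\qquad \mu_l=C_3\eta\big(L/t_l+De^{-2t_l^2}\big)\quad(l\ge1).
$$
Here and below, $C_1,C_2,C_3$ are large constants, chosen in that order.

For a finite set $\mathcal D\subset\mathbb R^p$, call $\Gamma\in\mathbb R^{p\times n}$ *admissible for* $(Z,\mathcal D)$ if
$$
\|\Gamma^\top v\|_2\le C_1\eta\|v\|_2,\qquad |v^\top(\Gamma Z-I)u|\le C_1\eta\sqrt L\,\|v\|_2\big(\sqrt s\|u\|_2+\|u\|_1\big) \tag{2.4}
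$$
for all $u\in V$ and all $v$ that are $2s$-sparse or belong to $\mathcal D$. These conditions are convex and involve no unknown quantity. We always choose the admissible matrix of least Frobenius norm, or zero if there is none.

**Algorithm 1: Layered Trans-Dantzig** (for $h\le s\eta\sqrt L$).

**Step 1.** Let $\hat w_0$ be the constrained Lasso on $(Z_1,y_1)$ with penalty $C_w\eta\sqrt L$. Let $\tilde\Sigma$ minimize $\|\tilde\Sigma-\hat\Sigma\|_{\max}$ subject to $0\preceq\tilde\Sigma\preceq\kappa\Lambda I$ and $\max_j\tilde\Sigma_{jj}\le\kappa$. Denote its columns by $a_1,\dots,a_p$.

**Step 2.** With $\Gamma_1$ admissible for $(Z_1,\emptyset)$, put $\hat w_1=\hat w_0+\Gamma_1(y_1-Z_1\hat w_0)$. Form the layers
$$
A_0=\{i:|\hat w_{1,i}|\le C_2t_1\eta\},\qquad A_l=\{i:C_2t_l\eta<|\hat w_{1,i}|\le C_2t_{l+1}\eta\}\quad(l\ge1).
$$

**Step 3.** Let $\mathcal D=\{(a_j)_{A_l\setminus S'}:j\le p,\ l\ge0,\ |S'|\le2s\}$. With $\Gamma_2$ admissible for $(Z_2,\mathcal D)$, put $\hat w_2=\hat w_0+\Gamma_2(y_2-Z_2\hat w_0)$.

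**Step 4.** If $t_l>\sqrt L$, put $\hat v_l=(\hat w_2)_{A_l}$. Otherwise take
$$
\hat v_l\in\arg\min\big\{\|v\|_1:\ \|\tilde\Sigma\{(\hat w_2)_{A_l}-v\}\|_\infty\le\mu_l\big\}.
$$

**Step 5.** Output the target correction of $\tilde w=P\sum_l\hat v_l$.

If $h>s\eta\sqrt L$, the layers are not needed. The algorithm then outputs the target correction of $\hat w_0$ when $h<s\lambda_0$, and otherwise the target-only constrained Lasso with penalty $\lambda_\delta$.

## 3. Theoretical results

Fix $\kappa\ge4$, $\gamma\in(0,1/2)$ and $K_0\ge1$. Let $h\ge0$ and $1\le\Lambda\le p$.

**Assumption 1 (Sub-Gaussian data).** The observations are independent, and identically distributed within each study. The errors are independent of the covariates. In study $k$, $\mathbb Ee^{v^\top z}\le\exp(\kappa v^\top\Sigma^{(k)}v/2)$ for all $v$, and $\mathbb Ee^{t\varepsilon}\le e^{\kappa t^2/2}$ for all $t$.

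**Assumption 2 (Covariances).** The sources satisfy $\kappa^{-1}P\preceq\Sigma^{(k)}\preceq\kappa P$. The target satisfies
$$
\kappa^{-1}P\preceq\Sigma\preceq\kappa\Lambda P,\qquad \max_j\Sigma_{jj}\le\kappa.
$$

**Assumption 3 (Sizes).** We have $1\le|\mathcal A|\le K_0$, $N\ge2n_0$ and $2\le s\le p^{1/2-\gamma}$. The dimension $p$ exceeds a large constant. For a sufficiently small constant $c_0$, $s^2L\le c_0n_0$ and $s^2L^2\le c_0N$.

For the compositional coordinates, the diagonal bound is equivalent, up to a factor of four, to a bound on the variances of the within-group log-ratios. When $\Lambda=1$, Assumption 2 is the bounded-spectrum condition of HLMZ, applied to the whole transformed covariate vector. When $\Lambda=p$, the upper spectral bound follows from the diagonal bound and is no restriction. The condition on $n_0$ also appears in the source detection theorem of HLMZ. The condition on $N$ is the usual one for debiasing.

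Let $\mathcal P(s,h,\Lambda)$ be the class of distributions satisfying (2.1) and Assumptions 1 and 2.

**Theorem 1 (Minimax lower bound).** *Under Assumption 3, for every group structure and for $A=\hat\Sigma$ or $A=\Sigma$,*
$$
\inf_{\hat\beta}\ \sup_{\mathcal P(s,h,\Lambda)}\Pr\Big[\|\hat\beta-\beta^*\|_A^2\ge c\{R_0+\psi(\Lambda)\}\Big]\ge\frac12.
$$
*This remains true for Gaussian data with known covariance matrices.*

**Theorem 2 (Convergence rate of Layered Trans-Dantzig).** *Under Assumption 3, for every distribution in $\mathcal P(s,h,\Lambda)$, the output of Algorithm 1 satisfies*
$$
\|\hat\beta-\beta^*\|_{\hat\Sigma}^2\vee\|\hat\beta-\beta^*\|_\Sigma^2\le C\{R_0+\psi(\Lambda)\}
$$
*with probability at least $1-1/p$.*

Thus (1.1) is the minimax rate for all $h$ whenever $\Lambda\le L$. At $h=0$, formula (2.3) gives the following cases.

| Largest target eigenvalue | Minimax prediction rate |
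|---|---|
| $\Lambda\le L$ | $sL/N$ |
| $L\le\Lambda\le(s^2/L)\wedge(N/n_0)$ | $s\sqrt{\Lambda L}/N$ |
| unrestricted ($\Lambda=p$) | $(sL/\sqrt{n_0N})\wedge(s^2L/N)$ |

For the last row, note that $\log(1+D/s)\asymp L$ when $\Lambda=p$. The second logarithm in (2.3) is also of order $L$ when $N/n_0\le s^2$, and the second entry increases with $T$.

In the last row, for $N/n_0\le s^2$, the rate is the geometric mean of the target-only rate and the pooled rate. The two samples then complement each other. When $N\asymp sn_0$, any estimator that ignores the sources, or that ignores the target responses, has worst-case error at least of order $sL/n_0$ (Section S2). Using both gives $\sqrt sL/n_0$.

**Theorem 3 (Exact rate of Oracle-Trans-sub-Coda-Lasso).** *Let Assumption 3 hold, and put*
$$
R_1=\frac{sL}N\Big(\Lambda\wedge s\wedge\sqrt{N/n_0}\Big).
$$
*For every distribution in $\mathcal P(s,0,\Lambda)$, both prediction losses of the Oracle-Trans-sub-Coda-Lasso are at most $CR_1$ with probability at least $1-1/p$. For each loss, there is a distribution in this class under which it is at least $cR_1$ with probability at least $1/2$.*

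For $\Lambda\le s\wedge\sqrt{N/n_0}$, the ratio of $R_1$ to the minimax rate is of order $\Lambda\wedge\sqrt{\Lambda L}$. The cause is shrinkage bias, whose effect on prediction at a single point was shown by Tripuraneni and Mackey (2020). In our example, that bias is too small for the target correction to detect.

## 4. Application to clade-level variation

Suppose that all $p$ covariates are taxa, divided into clades $\mathcal G_1,\dots,\mathcal G_G$ of size at least two. Let $h=0$, and let the errors be standard normal. The latent log-abundances have law $N(0,I)$ in the sources and
$$
N\Big(0,\ I+\sum_g\mathbf 1_{\mathcal G_g}\mathbf 1_{\mathcal G_g}^\top\Big)
$$
in the target. Each clade of a target subject therefore has its own random effect of unit variance.

Put $\nu=\lfloor(s/2)\wedge\sqrt{N/n_0}\rfloor$ and $H=\lceil p^\gamma\rceil$. Assume that at least $sH/\nu$ clades have $\nu^2H$ or more members. Such partitions exist under Assumption 3.

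**Corollary 1 (Value of subcomposition constraints).** *Let Assumption 3 hold, and consider either prediction loss in this model.*

*(a) If the $s$-sparse coefficient is known only to sum to zero over all taxa, the minimax rate is $(sL/N)(s\wedge\sqrt{N/n_0})$.*

*(b) If it is known to sum to zero within each clade, the rate $sL/N$ is attainable.*

Centering within clades removes exactly the directions that carry large variance in the target but not in the sources. By contrast, Theorems 1 and 2 show that over the bounded-spectrum class, no grouping changes the rate.

## 5. Discussions

With bounded variances, a large target eigenvalue costs much less than the usual analysis suggests, but it is not free. The cost is specific to prediction: at $h=0$, the pooled Lasso has squared $\ell_2$ error $O(sL/N)$ for every $\Lambda$ (Section S4).

Three limitations remain. First, Algorithm 1 uses $s$, $h$, $\Lambda$ and $\mathcal A$, and we have not studied adaptation. Second, (2.4) has exponentially many constraints, so we do not claim a polynomial running time. If the source covariance is known, Lemma 3 supplies explicit matrices, and only standard convex programs remain. Third, our results cover only the sparse range in Assumption 3. Outside it, an unknown source covariance makes even one linear functional harder to estimate (Cai and Guo, 2017), so further terms may appear.

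## Supplementary Materials

Section S1 collects standard tools. Section S2 proves Theorem 1 and Corollary 1, S3 proves Theorem 2, and S4 proves Theorem 3.

### S1. Preliminaries

Consider $n$ observations from a study with covariance $\Sigma'$ and Gram matrix $\hat\Sigma'$. For fixed $u,v$ and $0<x\le n$, Bernstein's inequality gives
$$
\Pr\Big\{|u^\top(\hat\Sigma'-\Sigma')v|>C\|u\|_{\Sigma'}\|v\|_{\Sigma'}\sqrt{x/n}\Big\}\le2e^{-x}. \tag{S.1}
$$
It also applies to products of covariates and errors. Hence, with probability at least $1-p^{-2}$,
$$
\|\hat\Sigma'-\Sigma'\|_{\max}\vee\|Z^\top\varepsilon/n\|_\infty\le C\sqrt{L/n}. \tag{S.2}
$$
This bound uses only the diagonal of $\Sigma'$. It also holds for the pooled sample, with $\Sigma'$ the pooled covariance. Put $\Phi(x)=x\lambda_0\wedge x^2$.

The next lemma adapts standard Lasso arguments (Bühlmann and van de Geer, 2011).

**Lemma 1.** *(a) Suppose that a sample of size $n\gtrsim n_0$ satisfies (S.2), and that its coefficient $w\in V$ obeys $\|w-\beta^*\|_1\le h\le1$. Let $u$ be the error of the constrained Lasso with $\lambda$ a large multiple of $\sqrt{L/n}$. Then*
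$$
\|u\|_1\lesssim s\lambda+h,\qquad \|u\|_2^2+\|u\|_{\Sigma'}^2+\|u\|_{\hat\Sigma'}^2\lesssim s\lambda^2+h\lambda.
$$
*(b) Suppose that the target sample satisfies (S.2), and that $\tilde w-\beta^*=P(x_1+x_2+x_3)$. Then both prediction losses of the target correction of $\tilde w$ are at most a constant times*
$$
\sum_{i=1}^3\big(\|x_i\|_{\hat\Sigma}^2\wedge\lambda_0\|x_i\|_1\big)+\lambda_0\|\tilde w-\beta^*\|_1^2.
$$
*The $i$th summand is $O(\Phi(\|x_i\|_1))$.*

*Proof.* (a) Comparing the objective at the minimizer and at $w$ gives
$$
\|u\|_{\hat\Sigma'}^2+\lambda\|u\|_1\le4\lambda(\sqrt s\|u\|_2+h).
$$
Since $u\in V$, (S.2) yields
$$
\kappa^{-1}\|u\|_2^2\le\|u\|_{\Sigma'}^2\le\|u\|_{\hat\Sigma'}^2+\lambda\|u\|_1^2\le4\lambda(\sqrt s\|u\|_2+h)+32\lambda(s\|u\|_2^2+h^2).
$$
As $s\lambda$ is small and $h\le1$, the claims follow.

(b) Comparing $\hat\delta$ with any $d\in V$ in (2.2) gives
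$$
\|\hat\beta-\beta^*\|_{\hat\Sigma}^2+\lambda_\delta\|\hat\delta\|_1\le\|\tilde w+d-\beta^*\|_{\hat\Sigma}^2+3\lambda_\delta\|d\|_1.
$$
Take $d=-P\sum_{i\in I}x_i$, minimize over $I\subset\{1,2,3\}$, and use $Z^{(0)}P=Z^{(0)}$. This proves the in-sample bound. The choice $d=\beta^*-\tilde w$ gives $\|\hat\beta-\beta^*\|_1\le4\|\tilde w-\beta^*\|_1$, so (S.2) gives the out-of-sample bound. The last claim holds because $\|\hat\Sigma\|_{\max}\lesssim1$. ∎

### S2. Proof of Theorem 1 and Corollary 1

Let $F$ be a $p\times d$ matrix whose columns are unit vectors in $V$ with disjoint supports of size at most two. Let $\mathcal B$ be a family of disjoint $m$-subsets of $\{1,\dots,d\}$, called blocks. Consider standard normal errors and Gaussian designs that satisfy Assumption 2 and
$$
F^\top\Sigma^{(k)}F=I\quad(k\in\mathcal A),\qquad F^\top\Sigma F=I+\sum_{B\in\mathcal B}\mathbf 1_B\mathbf 1_B^\top. \tag{S.3}
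$$

**Lemma 2.** *Let $r,\nu$ be positive integers such that $\nu$ divides $m$, $2r\nu\le s$, and $J=\lfloor|\mathcal B|/r\rfloor\ge p^\gamma$. Put $c_1=\gamma/32$, and let $0<a\le\lambda_0$ satisfy*
$$
\text{(i)}\ \ n_0\nu^2a^2\le c_1L,\qquad \text{(ii)}\ \ \nu\log\Big\{1+\frac\nu m\big(e^{2Na^2}-1\big)\Big\}\le c_1L.
$$
*For either prediction loss and any estimator, there is an $s$-sparse $\beta^*\in V$ with $\|\beta^*\|_1\le\sqrt2r\nu a$ such that, when every source coefficient equals $\beta^*$, the loss is at least $r\nu^2a^2/8$ with probability at least $1/2$.*

*Condition (ii) is not needed if the source coefficients are instead zero. Condition (i) is not needed for estimators that ignore $y^{(0)}$.*

*Proof.* Form $r$ disjoint collections of $J$ blocks each, and split every block into $\nu$ cells of size $m/\nu$. Draw $\omega$ uniformly from $\{1,\dots,J\}^r$, thereby selecting one block from each collection. In each cell of each selected block, draw one index uniformly and independently. Let $\theta$ equal $a$ at these indices and zero elsewhere, and put $\beta^*=F\theta$. Then $\|\theta\|_2^2=r\nu a^2\le1$.

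Write $\mathcal S$ and $\mathcal T$ for the source and target data. They are independent given $\theta$, and $\theta$ determines $\omega$. Hence the mutual information satisfies
$$
I(\omega;\mathcal S,\mathcal T)\le I(\omega;\mathcal S)+I(\theta;\mathcal T).
$$
Comparison with the law at $\theta=0$ gives
$$
I(\theta;\mathcal T)\le\tfrac12n_0(r\nu a^2+r\nu^2a^2)\le c_1rL.
$$

For the sources we use a reference law with matched variance, as in Ingster et al. (2010). Under $Q$, the responses are $N(0,1+\|\theta\|_2^2)$ and independent of the covariates. Let $\ell_\theta$ be the likelihood ratio of one observation with respect to $Q$. For two points $\theta,\theta'$ of the prior, Mehler's expansion of the bivariate normal density gives
$$
\mathbb E_Q\,\ell_\theta\ell_{\theta'}=\sum_{j\ge0}\Big(\frac{\theta^\top\theta'}{1+\|\theta\|_2^2}\Big)^j\le e^{2\theta^\top\theta'},
$$
because the ratio lies in $[0,1/2]$. For independent draws with the same $\omega$, the overlap $\theta^\top\theta'/a^2$ is $\mathrm{Bin}(r\nu,\nu/m)$. Since $\mathrm{KL}\le\log(1+\chi^2)$,
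$$
I(\omega;\mathcal S)\le\log\mathbb E\,e^{2N\theta^\top\theta'}=r\nu\log\Big\{1+\frac\nu m\big(e^{2Na^2}-1\big)\Big\}\le c_1rL.
$$
In each of the two variants of the lemma, the corresponding information term is zero.

A Hamming ball of radius $r/2$ has at most $2^rJ^{r/2}$ points. Fano's inequality in its distance form (Duchi and Wainwright, 2013) therefore gives, for any $\hat\omega$ and large $p$,
$$
\Pr\{d_H(\hat\omega,\omega)\le r/2\}\le\frac{I(\omega;\mathcal S,\mathcal T)+\log2}{\log\{J^r/(2^rJ^{r/2})\}}\le\frac{2c_1rL+\log2}{r(\gamma L/2-\log2)}\le\frac14.
$$

Given $\hat\beta$, let $F\hat\theta$ be a nearest point of the prior in the relevant seminorm, and let $\hat\omega$ be its label. If $d_H(\hat\omega,\omega)>r/2$, then more than $r$ block sums of $\hat\theta-\theta$ equal $\pm\nu a$. By (S.3), $\|F(\hat\theta-\theta)\|_\Sigma^2\ge r\nu^2a^2$. On the event (S.2), every $2s$-sparse $u\in V$ satisfies
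$$
\|u\|_{\hat\Sigma}^2\ge\|u\|_\Sigma^2-Cs\lambda_0\|u\|_2^2\ge\|u\|_\Sigma^2/2.
$$
Finally, $\hat\beta$ is at least half as far from $F\theta$ as $F\hat\theta$ is. Averaging over the prior proves the lemma. ∎

*Proof of Theorem 1.* Pair the taxa within each group, leaving out at most one per group. As columns of $F$, take $(e_i-e_j)/\sqrt2$ for each pair and $e_i$ for each non-compositional covariate. Then $d\ge p/3$. For an integer $m\le\Lambda$, take $\lfloor d/m\rfloor$ blocks and set
$$
g_B=F\mathbf 1_B,\qquad \Sigma^{(k)}=P\quad(k\in\mathcal A),\qquad \Sigma=P+\sum_{B\in\mathcal B}g_Bg_B^\top. \tag{S.4}
$$
The diagonal of $\Sigma$ is at most $2$ and its largest eigenvalue is $1+m$. Thus Assumption 2 and (S.3) hold. It suffices to obtain the three terms of the bound separately.

*The pooled term.* Take $m=\nu=1$, $r=\lfloor s/2\rfloor$ and $a^2=c_1L/(2N)$. Lemma 2 gives a bound of order $sL/N$.

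*The contrast term.* For $h>0$, set the source coefficients to zero. Take $m=\nu=1$, $a=\sqrt{c_1}\lambda_0\wedge(h/\sqrt2)$ and $r=\lfloor s/2\rfloor\wedge\lfloor h/(\sqrt2a)\rfloor$. Then (2.1) holds, and $ra^2\gtrsim s\lambda_0^2\wedge h\lambda_0\wedge h^2$.

*The term $\psi$.* If $\Lambda\le L$, then $\psi\le sL/N$. So assume $\Lambda>L$, which gives $D\le\Lambda$. Put
$$
\varphi(\nu)=\nu^2\log(1+D^2/\nu^2).
$$
Since $\varphi(1)\le2L\le T^2$, there is a largest positive integer $\nu\le(s/2)\wedge D$ with $\varphi(\nu)\le T^2$. Let $r=\lfloor s/(2\nu)\rfloor$, and let $m$ be the largest multiple of $\nu$ not exceeding $\Lambda\wedge\nu^2p^\gamma$. Then $rm\le p^{1-\gamma}/4$, so $J\ge p^\gamma$. Moreover,
$$
\log(1+c_1mL/\nu^2)\gtrsim\log(1+D^2/\nu^2).
$$
Indeed, this follows from concavity if $m\ge\Lambda/2$. Otherwise $m\ge\nu^2p^\gamma/2$, so the left side is at least of order $L$, while the right side is at most $2L$.

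Choose
$$
a^2=\frac{\log(1+c_1mL/\nu^2)}{2N}\wedge\frac{c_1L}{n_0\nu^2}.
$$
Conditions (i) and (ii) hold, and $Nr\nu^2a^2\gtrsim(s/\nu)\{\varphi(\nu)\wedge T^2\}=s\varphi(\nu)/\nu$. There are two cases.

If $\nu=\lfloor(s/2)\wedge D\rfloor$, then $\nu\asymp s\wedge D$. Considering $D\le s$ and $D>s$ in turn gives $s\varphi(\nu)/\nu\gtrsim s^2\log(1+D/s)$.

Otherwise, $T^2<\varphi(\nu+1)\le4\varphi(\nu)$ and $\nu^2\log2\le\varphi(\nu)\le T^2$. Hence
$$
s\varphi(\nu)/\nu=s\sqrt{\varphi(\nu)\log(1+D^2/\nu^2)}\gtrsim sT\sqrt{\log(1+D^2/T^2)}.
$$
In both cases, (2.3) shows that the bound is at least of order $\psi$. ∎

*Estimators that use only one kind of response.* Let $\Lambda=p$. If $y^{(0)}$ is ignored, drop (i) and take $r=1$, $\nu=\lfloor s/2\rfloor$, $m=\nu^2\lceil p^\gamma\rceil$ and $a^2=c_1L/N$. The bound is of order $s^2L/N$. If the sources are ignored, drop (ii) and take $m=\nu=1$, $r=\lfloor s/2\rfloor$ and $a^2=c_1L/n_0$. The bound is of order $sL/n_0$.

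*Proof of Corollary 1.* In (b), centering within clades gives $\Sigma=P$. Theorem 2 applies with $\Lambda=1$.

In (a), $P=I-\mathbf 1\mathbf 1^\top/p$. We have $\Sigma\succeq P$ and $\max_j\Sigma_{jj}\le4$, so Theorem 2 with $\Lambda=p$ gives the upper bound. For the lower bound, put $r=\lfloor s/(2\nu)\rfloor$ and $m=\nu^2H$, and form $rH$ disjoint pairs of large clades. In each pair, match $m$ taxa of one clade with $m$ taxa of the other. Let the resulting vectors $(e_i-e_j)/\sqrt2$ be one block of columns of $F$. Then (S.3) holds. With $a^2=c_1L/N$, condition (i) holds, and the left side of (ii) is at most $p^{2c_1}/H\le1$. Lemma 2 gives a bound of order $s\nu L/N$. ∎

### S3. Proof of Theorem 2

Let $w$ and $\Sigma'$ be the coefficient and covariance of the largest source. Note that $n\asymp N$.

**Lemma 3.** *Let $Z$ consist of $n$ rows from this source. Let $\mathcal D$ be independent of $Z$, with $|\mathcal D|\le p^{6s}$. With probability at least $1-p^{-2}$, the matrix $\Gamma=(\Sigma')^+Z^\top/n$ is admissible for $(Z,\mathcal D)$.*

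*Proof.* Both left sides of (2.4) are seminorms in $v$. At the cost of a factor of two, we may replace the $2s$-sparse vectors by $1/2$-nets of the corresponding unit spheres. This leaves $e^{O(sL)}$ vectors $v$.

We have $\|\Gamma^\top v\|_2^2=\eta^2\|(\Sigma')^+v\|_{\hat\Sigma'}^2$. The first inequality thus follows from (S.1) with $x=CsL$ and a union bound.

For $u\in V$, we have $v^\top(\Gamma Z-I)u=f^\top u$, where $f=(\hat\Sigma'-\Sigma')(\Sigma')^+v$. Apply (S.1) with a further union bound over nets of the $s$-sparse unit vectors. It shows that the $s$ largest entries of $f$ in absolute value have Euclidean norm at most $C\eta\sqrt{sL}\|v\|_2$. Every other entry is then at most $C\eta\sqrt L\|v\|_2$ in absolute value. Splitting $f^\top u$ accordingly proves the second inequality. ∎

We work on the intersection of boundedly many events, each failing with probability $O(p^{-2})$. These include (S.2) for the target and for the first subsample.

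Suppose first that $h>s\eta\sqrt L$. If $h\ge s\lambda_0$, Lemma 1(a) applied to the target gives losses $O(sL/n_0)=O(R_0)$. If $h<s\lambda_0$, then $\|\hat w_0-\beta^*\|_1\lesssim h$, and Lemma 1(b) gives losses $O(\Phi(h))=O(R_0)$.

From now on, $h\le s\eta\sqrt L$. Then $\tau\le\sqrt L$ and $\Phi(h)\lesssim R_0$. Define the deterministic set
$$
S=\operatorname{supp}(\beta^*)\cup\{i:|w_i|>\tau\eta\}.
$$
Since $h\le s\tau\eta$,
$$
|S|\le2s,\qquad \|w_{S^c}\|_1\le s\tau\eta,\qquad \|w_{S^c}\|_\infty\le\tau\eta. \tag{S.5}
$$
The matrix $\Sigma$ is feasible in Step 1, and $\tilde\Sigma^2\preceq\kappa\Lambda\tilde\Sigma$. Therefore
$$
\|\tilde\Sigma-\hat\Sigma\|_{\max}\lesssim\lambda_0,\qquad \|a_j\|_\infty\le\kappa,\qquad \|a_j\|_2^2\le\kappa^2\Lambda. \tag{S.6}
$$

**Part 1: debiasing.** At most $p$ layers are nonempty. Hence the set $\mathcal D$ of Step 3 has at most $p^{6s}$ elements, and it is independent of the second subsample. By Lemma 3, both admissible matrices exist. For $k=1,2$,
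$$
\hat w_k-w=\xi_k+b_k,\qquad \xi_k=\Gamma_k\varepsilon_k,\qquad b_k=-(\Gamma_kZ_k-I)(\hat w_0-w).
$$
Lemma 1(a) gives $\sqrt s\|\hat w_0-w\|_2+\|\hat w_0-w\|_1\lesssim s\eta\sqrt L$. Since $sL\eta\lesssim1$,
$$
|v^\top b_k|\le C\eta\|v\|_2 \tag{S.7}
$$
for every $v$ covered by (2.4). The matrix $\Gamma_k$ is independent of $\varepsilon_k$. For such a vector $v$, chosen independently of $\varepsilon_k$, the variable $v^\top\xi_k$ is conditionally sub-Gaussian with variance proxy $C\eta^2\|v\|_2^2$.

A union bound over the sign vectors supported on $S$ gives
$$
\|(\hat w_k-w)_S\|_1\lesssim\eta\sqrt{s(s+L)}\lesssim s\tau\eta\qquad(k=1,2). \tag{S.8}
$$
A union bound over the eigenvectors of $\tilde\Sigma_{SS}$ gives
$$
\|(\hat w_2-w)_S\|_{\tilde\Sigma}^2\lesssim\eta^2L\operatorname{tr}(\tilde\Sigma_{SS})\lesssim sL\eta^2. \tag{S.9}
$$

**Part 2: high layers contain little noise.** For $t\ge\tau$, let $E_i(t)$ be the event $|\xi_{1,i}|>C_2t\eta/2$. By (S.5) and (S.7), if $l\ge1$ and $i\in A_l\setminus S$, then $E_i(t_l)$ occurs.

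Condition on $Z_1$ and $Z^{(0)}$. For a set $I$ of at most $s$ indices, a union bound over the signs of $(\xi_{1,i})_{i\in I}$ gives
$$
\Pr\Big\{\bigcap_{i\in I}E_i(t)\Big\}\le2^{|I|}e^{-cC_2^2t^2|I|}\le e^{-8t^2|I|} \tag{S.10}
$$
when $C_2$ is large. Taking $|I|=1$ and $t=\sqrt L$, we may assume that $A_l\subset S$ whenever $t_l>\sqrt L$.

Fix $j$, and put $\pi_i=a_{j,i}^2/\kappa^2$. By (S.6), $\pi_i\in[0,1]$ and $\sum_i\pi_i\le\Lambda$. Let
$$
W=\sum_i\pi_i\mathbb 1\{E_i(t)\},\qquad r=\lceil L/t^2\rceil\le s.
$$
We bound $W$ by the symmetric polynomial method of Schmidt et al. (1995). Let $U$ be the sum of $\prod_{b=1}^r\pi_{i_b}\mathbb 1\{E_{i_b}(t)\}$ over ordered $r$-tuples of distinct indices. Each weight is at most one, so summing over the indices one at a time gives $U\ge(W-r+1)_+^r$. By (S.10), $\mathbb EU\le\Lambda^re^{-8t^2r}$. Markov's inequality now yields
$$
\Pr\{W>L/t^2+\Lambda e^{-4t^2}\}\le e^{-4t^2r}\le p^{-3}e^{-t^2}.
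$$
Sum this over $j\le p$ and $t=t_l$, $l\ge1$. With probability at least $1-p^{-2}$,
$$
\|(a_j)_{A_l\setminus S}\|_2\le\kappa\big(\sqrt L/t_l+\sqrt\Lambda e^{-2t_l^2}\big)\qquad\text{for all }j\text{ and all }l\ge1.
$$
For $l=0$, we use the bound $\kappa\sqrt\Lambda$ from (S.6).

The vectors $(a_j)_{A_l\setminus S}$ belong to $\mathcal D$ and are independent of $\varepsilon_2$, and at most $p^2$ of them are nonzero. Put $\zeta_l=(\hat w_2-w)_{A_l\setminus S}$. The sub-Gaussian tail bound and (S.7) give, for large $C_3$,
$$
\|\tilde\Sigma\zeta_l\|_\infty=\max_j\big|(a_j)_{A_l\setminus S}^\top(\hat w_2-w)\big|\le\mu_l\qquad(l\ge0). \tag{S.11}
$$

**Part 3: summing the layers.** Define
$$
v_l=(\hat w_2)_{A_l}-\zeta_l=(\hat w_2)_{A_l\cap S}+w_{A_l\setminus S},\qquad u_l=\hat v_l-v_l.
$$
If $t_l>\sqrt L$, then $u_l=0$. Otherwise, $v_l$ is feasible in Step 4 by (S.11). In all cases,
$$
\|u_l\|_1\le2\|v_l\|_1,\qquad \|\tilde\Sigma u_l\|_\infty\le2\mu_l.
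$$
On $A_l$ we have $|\hat w_{1,i}|\le2C_2t_l\eta$, so
$$
\|v_l\|_1\le2C_2t_l\eta|A_l\cap S|+\|(\hat w_2-\hat w_1)_{A_l\cap S}\|_1+\|w_{A_l\setminus S}\|_1.
$$
The layers are disjoint and $t_l\ge\tau$. By (S.5) and (S.8),
$$
\sum_{l\ge0}\|u_l\|_1/t_l\lesssim s\eta. \tag{S.12}
$$
In particular,
$$
\|u_0\|_1\lesssim s\tau\eta,\qquad \|u_0\|_{\tilde\Sigma}^2\le2\mu_0\|u_0\|_1\lesssim s\tau\eta^2D,\qquad \sum_{l\ge0}\|u_l\|_1\lesssim s\eta\sqrt L.
$$

In each cross term between two layers, we apply the $\ell_1$ bound to the lower layer and the supremum bound to the higher one. Since $\mu_{l+1}\le\mu_l/2$ for $l\ge1$,
$$
\Big\|\sum_{l\ge1}u_l\Big\|_{\tilde\Sigma}^2\le2\sum_{1\le l\le l'}\|u_l\|_1\|\tilde\Sigma u_{l'}\|_\infty\le8\sum_{l\ge1}\mu_l\|u_l\|_1\lesssim s\eta\sup_{l\ge1}t_l\mu_l,
$$
where the last step uses (S.12). Put $e=\sum_{l\ge1}u_l+(\hat w_2-w)_S$. From $te^{-2t^2}\le e^{-t^2}$, (S.8) and (S.9),
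$$
\|e\|_{\tilde\Sigma}^2\lesssim s\eta^2\{L+D\exp(-\tau^2)\},\qquad \|e\|_1\lesssim s\eta\sqrt L.
$$

**Part 4: the target correction.** Since $\sum_lv_l=w+(\hat w_2-w)_S$,
$$
\tilde w-\beta^*=P\{(w-\beta^*)+e+u_0\}.
$$
Each of the three pieces has $\ell_1$ norm $O(s\eta\sqrt L)$. By (S.6), replacing $\tilde\Sigma$ by $\hat\Sigma$ in their squared seminorms costs $O(\lambda_0s^2L\eta^2)=O(sL/N)$. The remainder in Lemma 1(b) obeys the same bound. Both prediction losses are therefore at most a constant times
$$
\frac{sL}N+\Phi(h)+s\eta^2D\exp(-\tau^2)+\big\{\Phi(s\tau\eta)\wedge s\tau\eta^2D\big\}. \tag{S.13}
$$

The first two terms are $O(R_0)$. By (2.3) and the choice of $M$, we have $\psi\gtrsim s(D\wedge M)/N$. Since $D\exp(-t_*^2)\le D\wedge M$, the third term is $O(\psi)$. For the last term there are three cases.

- If $\tau=\sqrt{L/s}$ or $\tau=h/(s\eta)$, it is at most $sL\eta^2$ or $\Phi(h)$, respectively.
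- If $\tau=1\vee t_*$ and $D\le M$, then $\tau=1$. The term is at most $s\eta^2D\lesssim\psi$.
- If $\tau=1\vee t_*$ and $D>M$, then $\tau\asymp t_*$, so $\Phi(s\tau\eta)\lesssim(s^2t_*^2\wedge sTt_*)/N$. This is $O(\psi)$ by (2.3): use the first entry if $M=s$ and the second if $M=T$.

This proves Theorem 2. ∎

### S4. Proof of Theorem 3

Let $\hat w$ be the pooled constrained Lasso, and put $u=\hat w-\beta^*$. Work on the event (S.2) for the pooled and target samples.

*Upper bound.* Lemma 1(a) gives $\|u\|_1\lesssim s\lambda_w$ and $\|u\|_2^2\lesssim s\lambda_w^2$. Hence
$$
\|u\|_{\hat\Sigma}^2\le\kappa\Lambda\|u\|_2^2+C\lambda_0\|u\|_1^2\lesssim\Lambda s\lambda_w^2.
$$
By Lemma 1(b), both losses are at most a constant times $\{\Lambda s\lambda_w^2\wedge\Phi(s\lambda_w)\}+s\lambda_w^2\lesssim R_1$.

*Lower bound.* Let $m=\lfloor c_2(\Lambda\wedge s\wedge\sqrt{N/n_0})\rfloor$, where $c_2=\frac12\wedge\{C_\delta/(13C_w)\}$. If $m=0$, then $R_1\asymp sL/N$ and Theorem 1 applies.

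Otherwise, use the Gaussian design (S.4). Let $\beta^*$ be the sum of $g_B$ over $r=\lfloor s/(2m)\rfloor$ blocks, which we call active. Its nonzero entries have absolute value at least $1/\sqrt2$, while $\|u\|_1\le1/2$ for small $c_0$. Thus $\hat w$ has the same signs as $\beta^*$ on the support of $\beta^*$.

Let $(\bar Z,\bar y)$ be the pooled sample, and put $\alpha=n_0/N$. The pooled covariance is $\bar\Sigma=P+\alpha\sum_Bg_Bg_B^\top$. For some subgradient $\varsigma$ of the $\ell_1$ norm at $\hat w$, the optimality condition on $V$ is
$$
\bar Z^\top(\bar y-\bar Z\hat w)/N=\lambda_wP\varsigma.
$$
By (S.2), for large $C_w$,
$$
\bar\Sigma u=-\lambda_wP\varsigma+\Delta,\qquad \|\Delta\|_\infty\le\lambda_w/2.
$$
We have $\bar\Sigma g_B=(1+\alpha m)g_B$, with $\alpha m\le1$ and $m\le\|g_B\|_1\le\sqrt2m$. For an active block, $g_B^\top P\varsigma=\|g_B\|_1$. Taking inner products with $g_B$ gives
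$$
|g_B^\top u|\ge m\lambda_w/4\quad\text{for active }B,\qquad |g_B^\top u|\le3m\lambda_w\quad\text{for all }B.
$$
Since $\Sigma u=\bar\Sigma u+(1-\alpha)\sum_Bg_Bg_B^\top u$, and the $g_B$ have disjoint supports, $\|\Sigma u\|_\infty\le6m\lambda_w$. By (S.2), for large $C_\delta$,
$$
\big\|Z^{(0)\top}(y^{(0)}-Z^{(0)}\hat w)/n_0\big\|_\infty\le6m\lambda_w+\lambda_\delta/2<\lambda_\delta.
$$
Hence $\hat\delta=0$ is the unique solution of (2.2), and the final error is $u$. Therefore
$$
\|u\|_\Sigma^2\ge\sum_B(g_B^\top u)^2\ge rm^2\lambda_w^2/16\ge sm\lambda_w^2/64\gtrsim R_1.
$$
The in-sample loss differs from $\|u\|_\Sigma^2$ by at most $C\lambda_0s^2\lambda_w^2$, which is at most $s\lambda_w^2/128$ for small $c_0$. It is therefore also at least of order $R_1$. ∎

## References

Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. *Biometrika*, 71:323–330.

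Alquier, P. and Hebiri, M. (2012). Transductive versions of the LASSO and the Dantzig selector. *Journal of Statistical Planning and Inference*, 142:2485–2500.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67:2964–2984.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45:923–958.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*. arXiv:2404.01153.

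Hu, Q., Luo, X., Ma, C., and Zhou, W. (in press). Transfer learning for high-dimensional regression with compositional covariates: Application to microbiome studies. *Statistica Sinica*. doi:10.5705/ss.202025.0314.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Lei, Q., Hu, W., and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Lin, W., Shi, P., Feng, R., and Li, H. (2014). Variable selection in regression with compositional covariates. *Biometrika*, 101:785–797.

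Liu, H., Gao, C., and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 49:1081–1112.

Schmidt, J. P., Siegel, A., and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8:223–250.

Shabanzadeh, Y., Wu, D., and Mondelli, M. (2026). Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.

Shi, P., Zhang, A., and Li, H. (2016). Regression analysis for microbiome compositional data. *Annals of Applied Statistics*, 10:1019–1040.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Tripuraneni, N. and Mackey, L. (2020). Single point transductive prediction. *International Conference on Machine Learning*.

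Xiang, P., Zhou, L., and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: A minimax understanding. arXiv:2610.15576.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.
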